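# The Optimal Round Complexity of Distributed Optimization Over Nonidentical Constraints Without Local Convexity

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study distributed optimization over a digraph of diameter $D$ when strong convexity is assumed only for the total cost, and only on the intersection of the private constraint sets. The sets are convex and linearly regular with constant $R$. The local costs are Lipschitz and weakly convex, with constants summing to $L$ and $\ell$, and the total cost has modulus $\mu$. With local proximal oracles, unrestricted messages and high dimension, we prove that**
$$\Theta\Big(DR\,\frac{L}{\sqrt{\mu\varepsilon}}\Big(1+\frac{\ell}{\mu}\Big)^{1/4}\Big)$$
**rounds are necessary and sufficient for a randomized algorithm to reach any sufficiently small error $\varepsilon$. This holds on every strongly connected digraph, with universal constants. If the total cost is merely convex on a bounded feasible set and $\ell>0$ is fixed, the optimal error after $T$ rounds has order $T^{-4/5}$, against $T^{-1}$ for convex local costs.**

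***Index Terms*—Distributed optimization, nonidentical constraints, weak convexity, unbalanced digraphs, lower bounds.**

## I. Introduction

In distributed constrained optimization, each agent holds one term of the cost and one constraint set. The problem depends only on the sum of the terms and the intersection of the sets. Convergence theory nevertheless usually places its convexity assumptions on the individual agents. It is natural to ask how much of this local structure is needed, and what is lost without it.

The projected subgradient method of [2] was extended to row stochastic weights and regular nonidentical constraints in [3]. Huang, Fan and Cheng [1] state an $O(1/T)$ rate for that method when all local costs are convex and Lipschitz and just one is strongly convex. We take this relaxation further: no local cost need be convex, and the sum need be strongly convex only on the feasible set. This covers, for example, an indefinite cost that becomes strongly convex under equality constraints held by other agents.

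For convex local costs, additional local computation saves communication. The optimal errors are $O(1/T)$ in the convex case and $O(1/T^2)$ in the strongly convex case [4]–[7]. Related bounds are known for intersections of sets [8] and affine constraints [9]. Convex sums of nonconvex terms have been studied for smooth terms [10]–[12], and [13] gives a network lower bound for smooth problems with global strong convexity. Distributed methods for weakly convex costs, such as [14], mainly concern stationarity. To our knowledge, the optimal communication cost was unknown for nonsmooth problems that are convex only after the agents' data are combined. Table I summarizes the rates.

**TABLE I. Error after $T$ rounds for nonsmooth problems, for large $T$.** The first two rows use one subgradient per round. The others allow more local work.

| Work | Local costs | Total cost | Constraints | Error |
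|---|---|---|---|---|
| [3] | convex | convex | nonidentical | $O(\ln T/\sqrt T)$ |
| [1] | convex, one strongly | strongly convex | nonidentical | $O(1/T)$ |
| [4]–[6] | convex | convex | identical | $\Theta(1/T)$ |
| [4], [6] | strongly convex | strongly convex | identical | $\Theta(1/T^2)$ |
| This work | weakly convex | strongly convex on $\Omega$ | nonidentical | $\Theta(\sqrt{1+\ell/\mu}/T^2)$ |
| This work | weakly convex, $\ell>0$ | convex on $\Omega$ | nonidentical | $\Theta(T^{-4/5})$ |

Our contributions are as follows. All concern Lipschitz, weakly convex local costs and linearly regular convex sets.

1) We prove a lower bound with the factor $(1+\ell/\mu)^{1/4}$. It holds in high dimension for all randomized oracle algorithms on every strongly connected digraph. Its main new ingredient is a family of concave functions that conceal information at infeasible points and leave the cost unchanged at feasible ones.

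2) We give an algorithm that matches this bound for small $\varepsilon$, simultaneously in $D$, $R$, $L$, $\ell$, $\mu$ and $\varepsilon$. It uses multilevel debiasing [16] of proximal points, an idea taken from [17], [18]. The standard accelerated proximal point analysis [15] would give the exponent $1/2$ in place of $1/4$.

3) We show that an $O(1/T)$ rate survives without local convexity, using only projections and subgradients, with logarithmic dependence on $\ell/\mu$. Up to this logarithm, that rate is optimal for $T$ between large multiples of $DR$ and the order of $DR\sqrt{1+\ell/\mu}$.

Section II gives preliminaries, and Section III presents the problem and the algorithm. Section IV proves the upper and lower bounds. Section V concludes.

## II. Preliminaries

### A. Notations

The norm on $\mathbb R^m$ is Euclidean, $P_\Omega$ is the projection onto $\Omega$, and $a_+=\max\{a,0\}$. A function $f$ on a convex set is $\ell$-weakly convex if $f+\frac\ell2\|\cdot\|^2$ is convex. It is $\mu$-strongly convex if $f-\frac\mu2\|\cdot\|^2$ is convex, and $\Lambda$-smooth if its gradient is $\Lambda$-Lipschitz. In the lemmas and theorems, $O(\cdot)$ and $\Theta(\cdot)$ hide only universal constants.

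### B. Graph Theory

The agents $\mathcal V=\{1,\dots,N\}$, $N\ge2$, communicate over a digraph $\mathcal G$. Let $d(i,j)$ be the length of a shortest path from $i$ to $j$.

*Assumption 1:* $\mathcal G$ is strongly connected, with diameter $D=\max_{i,j}d(i,j)$.

At each time $t=0,1,\dots$, every agent computes locally and broadcasts a message. Its out-neighbors receive the message at time $t+1$. Forwarding all labelled data for $D$ rounds delivers them to everyone. We call this an *exchange*.

## III. Problem Formulation and Algorithm

### A. Problem Formulation

Consider
$$\min_{\zeta\in\Omega}\ \psi(\zeta)=\sum_{i\in\mathcal V}\psi_i(\zeta),\qquad \Omega=\bigcap_{i\in\mathcal V}\Omega_i\ne\emptyset. \tag{1}$$

*Assumption 2:* The sets $\Omega_i\subseteq\mathbb R^m$ are closed and convex. For some $R\ge1$ and all $x$,
$$\operatorname{dist}(x,\Omega)\le R\max_i\operatorname{dist}(x,\Omega_i).$$

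*Assumption 3:* Each $\psi_i$ is $L_i$-Lipschitz and $\ell_i$-weakly convex on $\Omega_i$, with $L_i,\ell_i\ge0$. We put $L=\sum_iL_i>0$ and $\ell=\sum_i\ell_i$.

*Assumption 4:* $\psi$ is $\mu$-strongly convex on $\Omega$, with $\mu>0$. Its minimizer satisfies $\|\zeta^*\|\le3L/\mu$.

Write $\psi^*=\psi(\zeta^*)$. As in [1], the error includes both suboptimality and infeasibility:
$$\operatorname{err}(\zeta)=\psi(P_\Omega\zeta)-\psi^*+L\operatorname{dist}(\zeta,\Omega).$$
For a target error $\varepsilon$, define
$$\kappa=\frac{L^2}{\mu\varepsilon},\qquad \nu=\sqrt{1+\ell/\mu}.$$

The agents know their labels, $N$, and the constants in Assumptions 1–4. Agent $i$ accesses its data through an oracle. Given $y$, it may request either
$$x=P_{\Omega_i}y\qquad\text{or}\qquad x=\arg\min_{u\in\Omega_i}\Big\{\psi_i(u)+\frac\gamma2\|u-y\|^2\Big\},\quad\gamma>\ell_i.$$
The reply contains $x$, the value $\psi_i(x)$, and the shortest vector $g$ such that
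$$\psi_i(u)\ge\psi_i(x)+\langle g,u-x\rangle-\frac{\ell_i}2\|u-x\|^2\qquad\forall u\in\Omega_i. \tag{2}$$

The vectors satisfying (2) are the subgradients at $x$ of the convex function $\psi_i+\frac{\ell_i}2\|\cdot-x\|^2$, extended by $+\infty$ outside $\Omega_i$. They therefore depend only on the data near $x$. This function lies above $\psi_i(x)-L_i\|\cdot-x\|$, so separation shows that $g$ exists and $\|g\|\le L_i$.

### B. Algorithm Design

We first recall Nesterov's method for a maximum of smooth functions [20], in the form that we need.

*Lemma 1:* Let $W=\max_iW^i$, where the finitely many $W^i$ are convex and $\Lambda$-smooth. From $v_0=x_0$, with $\theta_k=2/(k+2)$, iterate
$$\begin{aligned}
y_k&=(1-\theta_k)x_k+\theta_kv_k,\\
x_{k+1}&=\arg\min_x\Big\{\max_i\big[W^i(y_k)+\langle\nabla W^i(y_k),x-y_k\rangle\big]+\tfrac\Lambda2\|x-y_k\|^2\Big\},\\
v_{k+1}&=x_k+(x_{k+1}-x_k)/\theta_k.
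\end{aligned}$$
Then, for every minimizer $u$ of $W$ and every $k\ge1$,
$$W(x_k)-W(u)\le\frac{2\Lambda\|x_0-u\|^2}{(k+1)^2},\qquad\|x_k-u\|\le\|x_0-u\|.$$

*Proof:* Smoothness, convexity and the optimality of $x_{k+1}$ give, for every $z$,
$$W(x_{k+1})+\tfrac\Lambda2\|x_{k+1}-z\|^2\le W(z)+\tfrac\Lambda2\|y_k-z\|^2.$$
Take $z=(1-\theta_k)x_k+\theta_ku$ and divide by $\theta_k^2$. Since $\theta_0=1$ and $(1-\theta_k)\theta_k^{-2}\le\theta_{k-1}^{-2}$, induction yields
$$\tfrac{(k+1)^2}4\big(W(x_k)-W(u)\big)+\tfrac\Lambda2\|v_k-u\|^2\le\tfrac\Lambda2\|x_0-u\|^2.$$
Finally, $x_k$ is a convex combination of $v_1,\dots,v_k$. $\square$

Apply Lemma 1 to $W^i=\frac12\operatorname{dist}^2(\cdot,\Omega_i)$, using one exchange per iteration. By Assumption 2, $\lceil4R\rceil$ iterations halve the distance to $\Omega$. They do not increase the distance to any point of $\Omega$. We call repeated use of this procedure *restoration*.

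*Remark 1:* Every feasible point lies within $2L/\mu$ of $\zeta^*$. The bound on $\|\zeta^*\|$ in Assumption 4 can thus be arranged by restoring the initial point to within $L/\mu$ of $\Omega$ and moving the origin there.

Set $\beta=2(\ell+\mu)=2\mu\nu^2$ and define
$$M(y)=\min_{x\in\Omega}\Big\{\psi(x)+\frac\beta2\|x-y\|^2\Big\},$$
with minimizer $\varpi(y)$. This Moreau envelope is $\beta$-smooth and is strongly convex with modulus $\mu\beta/(\mu+\beta)\ge\mu/2$. It satisfies $\nabla M(y)=\beta(y-\varpi(y))$, and its minimum is $\psi^*$, attained at $\zeta^*$.

**Inner sequence.** Fix $y$. Let $\pi_i=L_i/L+\ell_i/\beta+1/N$ and $A_j=16\beta R^24^j$. For $j\ge0$, define
$$e_{ij}(x)=\min_{u\in\Omega_i}\Big\{\psi_i(u)+\frac{\ell_i}2\|u-y\|^2+\frac{A_j\pi_i}2\|u-x\|^2\Big\},$$
$$W_j(x)=\sum_ie_{ij}(x)+\frac{\beta-\ell}2\|x-y\|^2+\frac{A_j}2\max_i\operatorname{dist}^2(x,\Omega_i).$$
Because $\sum_i\pi_i\le5/2$, the function $W_j$ is a maximum of convex $4A_j$-smooth functions. One exchange supplies their values and gradients.

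Set $z_{-1}=y$. Obtain $z_j$ by applying $\lceil136R2^j\rceil$ iterations of Lemma 1 to $W_j$, starting from $z_{j-1}$.

**Gradient estimate of level $h$.** Draw $J\ge0$ with $\Pr(J=j)=p_j=2\cdot3^{-j-1}$, and set
$$\hat g_h(y)=\beta\Big(y-z_h-\frac{z_{h+J+1}-z_{h+J}}{p_J}\Big). \tag{3}$$
Agent 1 draws a fresh $J$ for each estimate and includes it in the first exchange.

**Debiased proximal algorithm.** Start from $x=v=0$. With $\theta=1/(4\nu)$, a step of level $h$ is
$$y=\frac{x+\theta v}{1+\theta},\qquad x^+=y-\frac{\hat g_h(y)}{2\beta},\qquad v^+=(1-\theta)v+\theta y-\frac{2\theta}\mu\hat g_h(y). \tag{4}$$
Both updates use the same estimate. Let $h_*\ge4$ be the least integer with $4^{h_*}\ge216\kappa/\nu$. The algorithm proceeds as follows.

1. Take $\lceil4\nu\ln(60\nu^3)\rceil$ steps of level $4$.
2. Take $\lceil9\nu\rceil$ steps of each level $5,\dots,h_*$.
3. Run the inner sequence with $y$ equal to the last $x$, and output $z_{h_*}$.

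*Remark 2:* A message contains $O(N)$ vectors, and no agent uses its out-degree. The upper bounds below therefore also hold under undetected link failures, provided that every exchange finishes within $D$ rounds.

*Lemma 2:* Under Assumptions 1–4, put $G=L+\|\nabla M(y)\|$. The point $z_j$ is computed in $O(R2^j)$ exchanges, and
$$\|z_j-\varpi(y)\|\le\frac{2G}{\beta2^j},\qquad\operatorname{err}(z_j)\le M(y)-\psi^*+\frac{2G^2}{\beta4^j}. \tag{5}$$

*Proof:* Write $\varpi=\varpi(y)$. For any $x$, put
$$\bar x=P_\Omega x,\qquad \delta=\|x-\bar x\|,\qquad \tau=\|\bar x-y\|,\qquad\Gamma=L+\beta \tau.$$
Strong convexity gives
$$\Delta:=\psi(\bar x)+\tfrac\beta2\tau^2-M(y)\ge\tfrac\beta2\|\bar x-\varpi\|^2.$$

Let $c_i=L_i+\ell_i\tau$, so that $c_i\le\pi_i\Gamma$ and $\sum_ic_i\le\Gamma$. For $u\in\Omega_i$,
$$\psi_i(u)+\tfrac{\ell_i}2\|u-y\|^2\ge\psi_i(\bar x)+\tfrac{\ell_i}2\tau^2-c_i(\|u-x\|+\delta).$$
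Hence
$$e_{ij}(x)\ge\psi_i(\bar x)+\frac{\ell_i}2\tau^2-c_i\delta-\frac{c_i^2}{2A_j\pi_i}.$$
Sum over $i$, and use $\|x-y\|^2\ge \tau^2-2\tau\delta$ and Assumption 2:
$$W_j(x)-M(y)\ge\Delta-\Gamma\delta-\frac{\Gamma^2}{2A_j}+\frac{A_j\delta^2}{2R^2}\ge\Delta+\frac{A_j\delta^2}{4R^2}-\frac{3R^2\Gamma^2}{2A_j}.$$
Also $\Gamma\le G+\beta\|\bar x-\varpi\|$, so $\Gamma^2\le2G^2+4\beta\Delta$. With $\eta_j=G^2/(\beta4^j)$, it follows that
$$W_j(x)-M(y)\ge\tfrac12\Delta+4^{j+1}\beta\delta^2-\tfrac14\eta_j.$$
Thus every $x$ with $W_j(x)\le M(y)+\eta_j/4$ satisfies
$$\Delta\le\eta_j,\qquad\delta\le\frac G{\sqrt8\,\beta4^j},\qquad\|x-\varpi\|\le\frac{2G}{\beta2^j}. \tag{6}$$

Since $W_j(\varpi)\le M(y)$, the minimizer of $W_j$ satisfies (6). Suppose inductively that $\|z_{j-1}-\varpi\|\le4G/(\beta2^j)$, which is true for $j=0$. Then $z_{j-1}$ is within $6G/(\beta2^j)$ of that minimizer, and Lemma 1 gives
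$$W_j(z_j)-\min W_j\le\frac{4608R^2G^2}{\beta(136R2^j)^2}\le\frac{\eta_j}4.$$
So $z_j$ satisfies (6), which implies (5) and continues the induction. The numbers of exchanges form a geometric sum. $\square$

*Lemma 3:* Under Assumptions 1–4, for $h\ge4$, the estimate (3) uses $O(R2^h)$ exchanges in expectation, and
$$\mathbb E\hat g_h(y)=\nabla M(y),\qquad\mathbb E\|\hat g_h(y)\|^2\le2\|\nabla M(y)\|^2+108L^24^{-h}.$$

*Proof:* The cost bound follows from $\sum_jp_j2^j<\infty$. By (5), $\beta\|z_{j+1}-z_j\|\le3G2^{-j}$ and $z_j\to\varpi(y)$. The expectation therefore telescopes to $\nabla M(y)$. The variance is at most
$$\sum_{j\ge0}\frac{9G^24^{-h-j}}{p_j}=54G^24^{-h}\le108\cdot4^{-h}\big(L^2+\|\nabla M(y)\|^2\big),$$
and $108\cdot4^{-h}\le1$. $\square$

## IV. Convergence Results

### A. Upper Bounds

*Theorem 1:* Under Assumptions 1–4, the debiased proximal algorithm gives all agents a common point $\zeta$ with $\mathbb E\operatorname{err}(\zeta)\le\varepsilon$. Its expected number of rounds is
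$$O\big(DR\,[\sqrt{\nu\kappa}+\nu\ln(2\nu)]\big).$$

*Proof:* We use the standard potential for acceleration under a growth condition on the noise [19]:
$$V=M(x)-\psi^*+\frac\mu4\|v-\zeta^*\|^2.$$
Condition on the past, and write $g=\nabla M(y)$ and $S=\mathbb E\|\hat g_h(y)\|^2$. Smoothness gives
$$\mathbb EM(x^+)\le M(y)-\frac{\|g\|^2}{2\beta}+\frac S{8\beta}. \tag{7}$$
Since $\theta(v-y)=y-x$ and $\theta^2/\mu=1/(8\beta)$,
$$\begin{aligned}
\tfrac\mu4\mathbb E\|v^+-\zeta^*\|^2\le{}&\tfrac\mu4\big[(1-\theta)\|v-\zeta^*\|^2+\theta\|y-\zeta^*\|^2\big]\\
&+(1-\theta)\langle g,x-y\rangle+\theta\langle g,\zeta^*-y\rangle+\tfrac S{8\beta}.
\end{aligned} \tag{8}$$
Moreover,
$$\langle g,x-y\rangle\le M(x)-M(y),\qquad \langle g,\zeta^*-y\rangle\le\psi^*-M(y)-\tfrac\mu4\|y-\zeta^*\|^2.$$
Adding (7) and (8) and applying Lemma 3, we obtain
$$\mathbb EV^+\le(1-\theta)V+\frac{\theta\varepsilon_h}2,\qquad\varepsilon_h:=\frac{108L^2}{\mu\nu4^h}.$$

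Initially $V\le12\nu^2L^2/\mu$, so the steps of level 4 give $\mathbb EV\le\varepsilon_4$. Since $(1-\theta)^{9\nu}\le1/8$, induction gives $\mathbb EV\le\varepsilon_h$ after each level $h$.

At the last $x$, we have $G^2\le2L^2+4\beta V$. By (5),
$$\mathbb E\operatorname{err}(\zeta)\le(1+8\cdot4^{-h_*})\varepsilon_{h_*}+\frac{4L^2}{\beta4^{h_*}}\le2\varepsilon_{h_*}\le\varepsilon.$$
The expected number of exchanges is $O(R\nu\ln(2\nu)+R\nu2^{h_*})$, and $2^{h_*}=O(1+\sqrt{\kappa/\nu})$. $\square$

*Remark 3:* Without debiasing, (5) permits a persistent gradient error of order $L2^{-h}$. The usual analysis then requires $2^h$ of order $\sqrt\kappa$, and thus about $DR\nu\sqrt\kappa$ rounds. Unbiased errors average out over $\nu$ steps, which saves a factor $\sqrt\nu$.

When $\nu$ exceeds $\kappa$, a subgradient method is preferable. Put $\rho_t=L/(\mu\nu^2t)$, and obtain $x_1$ by restoring $0$ to within $\rho_1$ of $\Omega$. At step $t$, let $g_t$ be the sum of the vectors (2) at the points $P_{\Omega_i}x_t$. Obtain $x_{t+1}$ by restoring
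$$x_t-\frac{8g_t}{\mu(t+1)}$$
to within $\rho_{t+1}$ of $\Omega$.

*Theorem 2:* Under Assumptions 1–4, each step of this deterministic method takes $O(DR\ln(2\nu))$ rounds. The average $\hat\zeta_k=\frac2{k(k+1)}\sum_{t=1}^ktx_t$ satisfies
$$\operatorname{err}(\hat\zeta_k)\le\frac{40L^2}{\mu(k+1)}.$$

*Proof:* Since $\|g_t\|\le L$, each restoration needs at most $\lceil\log_2(10\nu^2)\rceil$ halvings. This proves the bound on rounds.

Let $\bar x_t=P_\Omega x_t$. Nonexpansiveness gives $\|P_{\Omega_i}x_t-\bar x_t\|\le\rho_t$. Summing (2), we get, for all $u\in\Omega$,
$$\psi(u)\ge\psi(\bar x_t)+\langle g_t,u-\bar x_t\rangle-\ell\|u-\bar x_t\|^2-2L\rho_t-\ell\rho_t^2.$$
Take $u=\bar x_t+(\zeta^*-\bar x_t)/(4\nu^2)$, and bound $\psi(u)$ above by strong convexity on $\Omega$. This gives
$$\langle g_t,\bar x_t-\zeta^*\rangle\ge\psi(\bar x_t)-\psi^*+\frac\mu4\|\bar x_t-\zeta^*\|^2-\frac{12L^2}{\mu t}.$$
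Writing $E_t=\|x_t-\zeta^*\|^2$, we deduce
$$\langle g_t,x_t-\zeta^*\rangle\ge\psi(\bar x_t)-\psi^*+\frac\mu8E_t-\frac{14L^2}{\mu t}.$$
Restoration does not increase the distance to $\zeta^*$. Therefore
$$\psi(\bar x_t)-\psi^*\le\frac\mu{16}\big[(t-1)E_t-(t+1)E_{t+1}\big]+\frac{18L^2}{\mu t}.$$

Multiply by $t$ and sum. The weighted average of the $\bar x_t$ is feasible and has suboptimality at most $36L^2/(\mu(k+1))$. It lies within $2L/(\mu(k+1))$ of both $\hat\zeta_k$ and $P_\Omega\hat\zeta_k$. The claim follows. $\square$

### B. Lower Bound

We now allow arbitrary messages, arbitrary computation between oracle calls, shared randomness and full knowledge of the graph. Let $c_0=1/(6\cdot10^6)$.

*Theorem 3:* Fix a digraph satisfying Assumption 1. Fix $R\ge1$, $\ell\ge0$ and $L,\mu,\varepsilon>0$ with $\kappa\ge1/c_0$. There is a number $m_0=m_0(\kappa,R,D)$ with the following property. Suppose that a randomized algorithm in dimension $m\ge m_0\ln(2Q)$ makes at most $Q\ge1$ oracle calls and runs for
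$$T<\frac{c_0}{72}\,DR\min\{\kappa,\sqrt{\nu\kappa}\}$$
rounds. Then, on some instance satisfying Assumptions 2–4, the output $\zeta$ of agent 1 has $\operatorname{err}(\zeta)>\varepsilon$ with probability at least $9/10$. The feasible set of this instance lies in the ball of radius $(16000\varepsilon/\mu)^{1/2}$ about $0$.

*Proof:* We use Nemirovski's maximum of shifted affine functions [21], the alternating chains of [6], and random rotation as in [22]. Steps 1 and 2 construct an instance. Steps 3 and 4 bound the speed at which its coordinates can be found. Step 5 estimates the error and rescales.

The argument applies to the output of any fixed agent, so relabel the agents to have $d(1,2)=D$. Put
$$n=\lfloor\min\{\nu,c_0\kappa\}\rfloor,\qquad w=\big\lfloor\sqrt{c_0\kappa/n}\big\rfloor,\qquad K=2nw,\qquad s=256w.$$
Then
$$\frac{c_0\kappa}4\le nw^2\le c_0\kappa,\qquad nw\ge\frac{c_0}3\min\{\kappa,\sqrt{\nu\kappa}\}. \tag{9}$$
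Let $r=1$ if $R<12$. Otherwise let $r$ be the largest odd integer not exceeding $R/4$. In both cases $r\ge R/12$.

**Step 1: Construct the constraint sets.**

Let $Z=K(r+1)$, and take orthonormal vectors $u_1,\dots,u_Z$. Divide the coordinates $\langle u_\iota,x\rangle$ into $K$ consecutive blocks of length $r+1$. Denote the first and last coordinates of block $k$ by $a_k$ and $b_k$.

Define the *height* $\xi_\iota$ to be $\langle u_\iota,x\rangle$ at the two ends of a block, and $\sqrt r\langle u_\iota,x\rangle$ elsewhere. For each index $\iota$ that is not first in its block, consider the slab
$$|\xi_\iota-\xi_{\iota-1}|\le\frac1{rs}. \tag{10}$$

Agent 1 owns the odd indices, which include all first indices. Agent 2 owns the even ones. Let $\mathcal B$ be the ball of radius $\varrho=14K^{3/2}$ about $0$. For $i=1,2$, let $\Omega_i$ be the intersection of $\mathcal B$ with the slabs owned by agent $i$. All other sets are $\mathbb R^m$.

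If $r=1$, then $\Omega_2=\Omega$, so Assumption 2 holds with constant 1.

For $r>1$, fix $x$ and let $\delta=\max_i\operatorname{dist}(x,\Omega_i)$. Let $E$ be the sum of the squared violations of (10). The slab normals of each agent are mutually orthogonal, with squared length at most $2r$. Hence $E\le4r\delta^2$.

In each block, keep the first height fixed and clip the successive increments to satisfy (10). Each height changes by at most the sum of the violations in its block. By the Cauchy–Schwarz inequality, the resulting point $x'$ has $\|x-x'\|^2\le2rE$. The slabs contain $0$, so $P_{\mathcal B}x'\in\Omega$. Thus
$$\operatorname{dist}(x,\Omega)\le\operatorname{dist}(x,\mathcal B)+\|x-x'\|\le(1+\sqrt8\,r)\delta\le R\delta.$$

**Step 2: Construct the cost.**

Let $q=1-1/s$, $U_0=0$ and $U_k=qU_{k-1}+a_k-b_k$. Define the affine functions
$$F_k=-k-a_k-qU_{k-1}=-k-b_k-U_k,\qquad1\le k\le K. \tag{11}$$
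Each $F_k$ involves only the coordinates up to $a_k$, and
$$\|\nabla F_k\|^2\le1+\frac{2q^2}{1-q^2}\le s.$$

Let $\lambda=1/(96w^2)$. For $t\ge0$, define the Huber function
$$H(t)=\max_{0\le z\le w^{-1/2}}\Big\{zt-\frac{z^2}{2\lambda}\Big\}\ \ge\ \frac t{\sqrt w}-48w. \tag{12}$$
For $1\le p\le K/2$, define the *floor*
$$\Phi_p=-p-\frac s4-H(\delta_p),\qquad\delta_p=\Big(\sum_{j>p}(a_j-1)_+^2\Big)^{1/2}.$$
Here $\delta_p$ is the distance to a convex set, and $H(\delta_p)$ is a Moreau envelope of $\delta_p/\sqrt w$. So $H(\delta_p)$ is convex, $\lambda$-smooth and 1-Lipschitz. Set
$$F=\max\Big\{\max_{k\le K}F_k,\ \max_{p\le K/2}\Phi_p\Big\},\qquad\psi_1=F+\frac{\mu_0}2\|\cdot\|^2,\qquad\mu_0=\frac1{24K^2}.$$
All other costs are zero.

On $\mathcal B$, the cost $\psi_1$ is Lipschitz with constant $L_0=17\sqrt w$. It is weakly convex with constant
$$\lambda-\mu_0=(n^2-1)\mu_0\le(\ell/\mu)\mu_0.$$

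We claim that the floors never exceed $\max_kF_k$ on $\Omega$. On this set $|a_k-b_k|\le1/s$, so $|U_k|\le1$ and
$$F_k\ge-k-a_k-1. \tag{13}$$
Fix $p$, and put $Y=-p-s/4-\max_kF_k$. If $Y\le0$, the claim follows from $H\ge0$. If $Y>0$, then for $p<k\le p+w\le K$, inequality (13) gives
$$a_k-1\ge Y+64w-w-2\ge Y+48w.$$
Hence $\delta_p\ge\sqrt w\,(Y+48w)$, and (12) gives $H(\delta_p)\ge Y$. This proves the claim.

Consequently, $F$ is convex on $\Omega$, and $\psi$ is $\mu_0$-strongly convex there.

**Step 3: Show that undiscovered pieces are inactive.**

For $1\le p\le K/2$, form $F^{(p)}$ from $F$ as follows. Keep only $F_k$ and $\Phi_k$ with $k\le p$, and delete the terms $j>p$ from every $\delta_k$. This function is $\lambda$-weakly convex and involves only the coordinates up to $a_p$.

Let $\sigma=1/(10r^2s)$. We claim that $F=F^{(p)}$ on the open set
$$|b_p|<\sigma,\qquad |a_j|,|b_j|<\sigma\quad(j>p). \tag{14}$$
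On this set the deleted terms vanish, $\Phi_p=-p-s/4$, and all later floors are smaller. For $k=p+i$ with $i\ge1$, equation (11) gives
$$F_k\le-p-i-q^iU_p+3s\sigma,\qquad F_p\ge-p-U_p-\sigma.$$
Recall that $q^i\ge1-i/s$. If $U_p\le s/2$, then
$$F_k-F_p\le-i+(1-q^i)U_p+4s\sigma\le-\frac i2+4s\sigma<0.$$
If $U_p>s/2$, then
$$F_k\le-p-i-\Big(1-\frac is\Big)\frac s2+3s\sigma<-p-\frac s4=\Phi_p.$$
In either case $F_k$ is inactive, as claimed.

**Step 4: Bound the speed of discovery.**

Choose $(u_1,\dots,u_Z)$ uniformly among orthonormal families. Let $o_\iota\in\{1,2\}$ be the owner of index $\iota$. Define release times by
$$t_1=0,\qquad t_{\iota+1}=t_\iota+d(o_\iota,o_{\iota+1}).$$
Since $Z/2$ is even, (9) gives
$$t_{Z/2+1}\ge\frac{DZ}4\ge\frac{DRnw}{24}>T.$$
For $i=1,2$, let $\iota_i(t)$ be the largest index owned by $i$ and released by time $t$, or $0$ if there is none.

Run the algorithm with the following truncated oracles. At time $t$, agent $i\in\{1,2\}$ uses $\mathcal B$ and only those of its slabs with index at most $\iota_i(t)$. Agent 1 also replaces $F$ by $F^{(p)}$, where $p$ is the block containing $\iota_1(t)$.

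In this run, the view of agent $i\in\{1,2\}$ through time $t$ depends only on the random seed and $u_1,\dots,u_{\iota_i(t)}$. Indeed, its own truncated data involve only these vectors. The data of the other agent $i'$ at time $t'$ can affect it only if $t'+d(i',i)\le t$. If $\iota=\iota_{i'}(t')\ge1$, then $t_{\iota+1}\le t$, so $\iota<\iota_i(t)$.

Condition on the seed and these vectors. Each later $u_\iota$ is uniform on a unit sphere in a space of dimension at least $m-Z$. Any point $x$ returned to agent $i$ at time $t$ lies in $\mathcal B$. Concentration on the sphere therefore gives
$$\Pr\big(|\langle u_\iota,x\rangle|\ge\sigma\big)\le2\exp\Big(-\frac{(m-Z)\sigma^2}{2\varrho^2}\Big),\qquad \iota>\iota_i(t).$$
The same bound holds for $x=P_{\mathcal B}\zeta$ and $\iota>Z/2$.

Index the replies by agent, time and call number. There are at most $Z(2(T+1)Q+1)$ events to exclude. For a suitable $m_0$, none occurs with probability at least $9/10$.

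Assume that none occurs. At a point returned to agent $i$, each of its omitted slabs involves two indices greater than $\iota_i(t)$. That slab is strictly satisfied because $2\sqrt r\,\sigma<1/(rs)$. For agent 1, the index $\iota_1(t)$ is odd, so it precedes the index of $b_p$. Hence (14) holds.

The true and truncated data thus agree near every returned point. The projection and proximal problems are strongly convex, so local optimality identifies their unique solutions. The true oracle therefore gives the same point, value and vector (2). By induction, the two runs coincide.

Averaging over the orthonormal family yields one fixed instance on which, with probability at least $9/10$,
$$|a_k(P_{\mathcal B}\zeta)|<\sigma\qquad\text{for all }k>K/2. \tag{15}$$

**Step 5: Estimate the error and rescale.**

The point in the span of the $u_\iota$ with all heights equal to $8K$ has squared norm at most $192K^3$. It is feasible, and its cost is at most $-4K$. Hence $F(\zeta^*)\le-4K$, and (13) gives $a_k(\zeta^*)\ge2K$ for every $k$. On the event (15),
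$$\|\zeta-\zeta^*\|^2\ge\|P_{\mathcal B}\zeta-\zeta^*\|^2\ge K^3/2=:\rho^2.$$

Either $\operatorname{dist}(\zeta,\Omega)$ or $\|P_\Omega\zeta-\zeta^*\|$ is at least $\rho/2$. Since $\rho\le\varrho\le L_0/\mu_0$, both cases give
$$\operatorname{err}(\zeta)\ge\frac{\mu_0\rho^2}8=\frac K{384}.$$
As $L_0^2/\mu_0=6936wK^2$, it follows from (9) that
$$\frac{\mu_0\operatorname{err}(\zeta)}{L_0^2}>\frac{c_0}{nw^2}\ge\frac1\kappa,\qquad\frac{\mu_0^2\varrho^2}{L_0^2}\le\frac1{1500nw^2}\le\frac{16000}\kappa.$$

Rescale the variable and the cost so that $(L_0,\mu_0)$ becomes $(L,\mu)$. This preserves both displayed ratios, the regularity constant, and the ratio of weak to strong convexity. It also preserves the bound $\|\zeta^*\|\le L_0/\mu_0$. All assertions follow. $\square$

*Remark 4:* Without the floors, agent 1 could reveal later affine pieces on its own by querying infeasible points with large $U_p$. The floors conceal those pieces and never appear on $\Omega$. They allow each piece to remember only about $s$ earlier blocks instead of all $K$. This reduces the squared Lipschitz constant by a factor of order $n$ and produces the exponent $1/4$.

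### C. Optimal Complexity

For a fixed digraph and fixed problem constants, let $T^*(\varepsilon)$ be the least number of rounds with the following property. In every dimension $m$, some algorithm gives all agents error at most $\varepsilon$ with probability at least $2/3$ on every instance. The number of oracle calls may grow polynomially in $m$.

*Corollary 1:* Under Assumptions 1–4, let $\kappa\ge1/c_0$. For a universal constant $C$,
$$\frac{c_0}{72}\le\frac{T^*(\varepsilon)}{DR\min\{\kappa,\sqrt{\nu\kappa}\}}\le C\ln(2\nu).$$
If also $\kappa\ge\nu\ln^2(2\nu)$, then
$$T^*(\varepsilon)=\Theta\Big(DR\,\frac L{\sqrt{\mu\varepsilon}}\Big(1+\frac\ell\mu\Big)^{1/4}\Big).$$

*Proof:* Theorem 3 gives the lower bounds. For the upper bounds, run the algorithm of Theorem 1 with target $\varepsilon/10$, and stop it at ten times the bound on its expected duration. By Markov's inequality, it succeeds with probability at least $4/5$. This proves the first upper bound when $\kappa\ge\nu$, and Theorem 2 proves it when $\kappa<\nu$. Under the additional condition, $\nu\ln(2\nu)\le\sqrt{\nu\kappa}$, so Theorem 1 has no logarithmic loss. $\square$

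*Corollary 2:* Keep Assumptions 1–3. Replace Assumption 4 by the conditions that $\psi$ is convex on $\Omega$ and that $\Omega$ lies in a ball of known radius $B$ about $0$. For all $\varepsilon$ sufficiently small in terms of $L$, $\ell$ and $B$,
$$T^*(\varepsilon)=\Theta\Big(DR\,\frac{LB}\varepsilon\Big(1+\frac{\ell B^2}\varepsilon\Big)^{1/4}\Big).$$
The dependence on accuracy is thus $\varepsilon^{-1}$ for $\ell=0$, and $\varepsilon^{-5/4}$ for every fixed $\ell>0$.

*Proof:* For the upper bound, let $\varepsilon\le LB$. Every agent simulates one extra agent whose set is the given ball and whose cost is $\varepsilon\|x\|^2/(2B^2)$. The new problem satisfies Assumptions 2–4 with $\mu=\varepsilon/B^2$ and total Lipschitz constant between $L$ and $2L$. Its cost exceeds $\psi$ by at most $\varepsilon/2$ on $\Omega$. Apply Corollary 1 with target $\varepsilon/2$. Its conditions hold for small $\varepsilon$, because $\kappa$ grows as $\varepsilon^{-2}$ and $\nu$ at most as $\varepsilon^{-1/2}$.

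For the lower bound, apply Theorem 3 with $\mu=16000\varepsilon/B^2$. $\square$

## V. Conclusion

We have determined the high-dimensional oracle round complexity of problem (1) for Lipschitz, weakly convex local costs and regular nonidentical constraints. Strong convexity of the total cost on the feasible set suffices for an $O(1/T)$ rate. At high accuracy, local nonconvexity costs a factor of exactly the order $(1+\ell/\mu)^{1/4}$ in rounds. Without strong convexity, it changes the optimal rate from $T^{-1}$ to $T^{-4/5}$.

Three questions remain open:

- A factor $\ln(2\nu)$ separates our bounds when $\kappa<\nu\ln^2(2\nu)$.
- We do not know whether a deterministic algorithm attains the exponent $1/4$.
- Our hard instance has nonidentical constraints and a cost that may be nonconvex outside their intersection. The upper bounds also apply when the sets coincide or the sum is convex everywhere, but we have not proved them optimal in those subclasses.

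## References

[1] Q. Huang, Y. Fan, and S. Cheng, "Distributed unbalanced optimization design over nonidentical constraints," *IEEE Trans. Netw. Sci. Eng.*, 2024, doi: 10.1109/TNSE.2024.3374765.

[2] A. Nedić, A. Ozdaglar, and P. A. Parrilo, "Constrained consensus and optimization in multi-agent networks," *IEEE Trans. Autom. Control*, vol. 55, no. 4, pp. 922–938, 2010.

[3] V. S. Mai and E. H. Abed, "Distributed optimization over directed graphs with row stochasticity and constraint regularity," *Automatica*, vol. 102, pp. 94–104, 2019.

[4] G. Lan, S. Lee, and Y. Zhou, "Communication-efficient algorithms for decentralized and stochastic optimization," *Math. Program.*, vol. 180, 2020.

[5] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for non-smooth distributed optimization in networks," in *Proc. NeurIPS*, 2018.

[6] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," in *Proc. NeurIPS*, 2015.

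[7] J. Zhang and P. Jaillet, "Multi-timescale primal dual hybrid gradient with application to distributed optimization," arXiv:2506.15387.

[8] A. Kundu, F. Bach, and C. Bhattacharyya, "Convex optimization over intersection of simple sets: Improved convergence rate guarantees via an exact penalty approach," in *Proc. AISTATS*, 2018.

[9] D. Yarmoshik, N. T. Nguyen, A. Rogozin, and A. Gasnikov, "Decentralized optimization with mixed affine constraints," arXiv:2602.04479.

[10] Z. Allen-Zhu, "Katyusha X: Practical momentum method for stochastic sum-of-nonconvex optimization," in *Proc. ICML*, 2018.

[11] D. Zhou and Q. Gu, "Lower bounds for smooth nonconvex finite-sum optimization," in *Proc. ICML*, 2019.

[12] Z. Liu and B. K. H. Low, "Decentralized sum-of-nonconvex optimization," in *Proc. AAAI*, 2024.

[13] D. Yarmoshik and M. Klimenko, "A communication complexity lower bound for nonuniformly convex consensus optimization," arXiv:2606.12675.

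[14] S. Chen, A. Garcia, and S. Shahrampour, "On distributed nonconvex optimization: Projected subgradient method for weakly convex problems in networks," *IEEE Trans. Autom. Control*, vol. 67, no. 2, 2022.

[15] H. Lin, J. Mairal, and Z. Harchaoui, "A universal catalyst for first-order optimization," in *Proc. NeurIPS*, 2015.

[16] C.-H. Rhee and P. W. Glynn, "Unbiased estimation with square root convergence for SDE models," *Oper. Res.*, vol. 63, no. 5, 2015.

[17] H. Asi, Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford, "Stochastic bias-reduced gradient methods," in *Proc. NeurIPS*, 2021.

[18] Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford, "RECAPP: Crafting a more efficient catalyst for convex optimization," in *Proc. ICML*, 2022.

[19] S. Vaswani, F. Bach, and M. Schmidt, "Fast and faster convergence of SGD for over-parameterized models and an accelerated perceptron," in *Proc. AISTATS*, 2019.

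[20] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004, Sec. 2.3.

[21] A. Nemirovski, "On parallel complexity of nonsmooth convex optimization," *J. Complexity*, vol. 10, no. 4, 1994.

[22] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," in *Proc. NeurIPS*, 2016.
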